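\documentclass[a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rbar}{\overline{R}}

\begin{document}
\begin{frontmatter}
\title{A short proof that nudging corrects model errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\c{C}\i b\i k, Fang, Layton and Siddiqua studied nudging for the $3d$
Navier--Stokes equations when the model omits a Lipschitz term. For a strong
nudged solution, fine observations and a large nudging parameter $\chi$, they
bound the effect of the omission by $\mathcal{O}(\chi^{-1/2})$. This note gives
a short, self-contained proof that uses Plancherel's theorem, the
Cauchy--Schwarz inequality and a single energy estimate. Under the same
assumptions it improves the rate to $\mathcal{O}(\chi^{-1})$,
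Theorem~\ref{main}. The original inequality follows with its original constants
once $\chi\ge 2(1+L)$, where $L$ is the Lipschitz constant of the omitted term.
This quantifies the original requirement $\chi\gg1$. An exact solution shows
that some such condition is needed and that the new rate is optimal.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Nudging \cite{Luenberger,AOT} steers a flow model toward observations by a
linear feedback term. When the model omits part of the physics, the feedback
must also make up for the omission. Following \c{C}\i b\i k, Fang, Layton and
Siddiqua \cite{CFLS}, let the true velocity $u$ and the nudged velocity $v$ solve
\begin{align}
u_t+u\cdot\nabla u-\nu\Delta u+\nabla p+\omega R(u)&=f,
  &\nabla\cdot u&=0,\label{true}\\
v_t+v\cdot\nabla v-\nu\Delta v+\nabla\lambda-\chi I_H(u-v)&=f,
  &\nabla\cdot v&=0,\label{nudged}
\end{align}
with no-slip conditions in a bounded, convex, polyhedral domain
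$\Omega\subset\mathbb{R}^3$. The omitted term is $\omega R(u)$, where
$\omega\ge0$ and $R$ has Lipschitz constant $q_0$. The data $I_Hu$ have
resolution $H$. The nudging parameter $\chi$, taken $\gg1$ in \cite{CFLS}, is
constant on each interval $[t_n,t_{n+1}]$.

The main result of \cite{CFLS} is its Theorem 3.2. Under assumptions A1--A4,
recalled in Section~\ref{sec:main}, it bounds the $L^2$ norm of $e=u-v$ by
\begin{equation}\label{original}
\|e(t_{n+1})\|^2\le \exp\{-\alpha\chi(t_{n+1}-t_n)\}\|e(t_n)\|^2
 +\frac{\omega^2}{\alpha\chi}\Rbar^2 .
\end{equation}
Here $\alpha\in(0,1)$ is the constant in A4 and
\[
\Rbar=\min\big\{\|R(u)\|_{L^\infty(t_n,t_{n+1};L^2)},\
               \|R(v)\|_{L^\infty(t_n,t_{n+1};L^2)}\big\}.
\]
We prove \eqref{original} with its last term divided by
\begin{equation}\label{delta}
\delta:=\Big(1-\frac{\alpha}{2}\Big)\chi-\omega q_0 .
\end{equation}
This gives \eqref{original} itself when $\delta\ge1$, and so whenever
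$\chi\ge2(1+\omega q_0)$. The condition $\delta\ge1$ is how we read
``$\chi\gg1$''. It is not listed in A1--A4, but a lower bound on $\delta$ cannot
be avoided: Section~\ref{sec:example} shows that A1--A4 hold and
\eqref{original} fails in examples with $\delta<\frac14$.

The proof is simpler than that of \cite{CFLS} in two ways. First, the convective
term is treated there by Ladyzhenskaya's inequality followed by a weighted
arithmetic-geometric mean inequality, with details in
\cite[Proposition 2.1]{adaptive}. This passes through a product of fractional
powers only to turn it back into a sum. We estimate the term directly by the
sum $\nu\|\nabla e\|^2+\delta\|e\|^2$, using the Cauchy--Schwarz inequality with
the symbol of $-\nu\Delta+\delta$ as weight, Lemma~\ref{convection}. No
embedding or interpolation theorem is quoted. Second, the energy argument of
\cite{CFLS} is run once for $R(u)$ and again for $R(v)$. The inequality
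$\|R(u)\|\le\Rbar+q_0\|e\|$ covers both at once.

\subsection{Related Work}
The closest work is \cite{CFLS}, which contains the only earlier argument for
\eqref{original} that we know. We keep its energy identity and its treatment of
the nudging term, which follow the method of Azouani, Olson and Titi \cite{AOT}
and of \cite{adaptive}. Carlson, Hudson and Larios \cite{CHL} analyze nudging
with an incorrect viscosity in $2d$, and Chen, Farhat and Lunasin \cite{CFL}
study further model errors. In finite dimensions, Li and Sanz-Alonso \cite{LS}
treat learned models, and Newey and Whitehead \cite[Lemma 3.1]{NW} obtain a
long-time error proportional to the parameter error divided by the damping rate.
Our rate is of that type.

The device behind Lemma~\ref{convection} is classical in harmonic analysis; see
Tao \cite[Lemma 3.9 and Corollary 3.10]{Tao}. Square integrability of the
reciprocal symbol in $3d$ was used by Kato \cite{Kato} to control $L^2$
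potentials. Morosi and Pizzocchero \cite{MP} compute embedding constants by a
related Fourier method.

\section{Notation and Preliminaries}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product.
Let $X=(H_0^1(\Omega))^3$ and let $V$ be its divergence-free subspace. As in
\cite{CFLS}, solutions are regular enough for the equations to be tested with
$e$. It suffices that $u,v\in L^2(t_n,t_{n+1};V)$ and
$u_t,v_t\in L^2(t_n,t_{n+1};V')$. The Fourier transform is
$\widehat w(\xi)=\int w(x)\exp(-2\pi i x\cdot\xi)\,dx$.

\begin{lemma}\label{convection}
Let $\kappa>0$ and $v,w\in X$. If $\|\nabla v\|^4\le4\pi^2\nu^3\kappa$, then
\[
2|(w\cdot\nabla v,w)|\le\nu\|\nabla w\|^2+\kappa\|w\|^2 .
\]
\end{lemma}

\begin{proof}
Call the right side $E$, and extend $w$ by zero to $\mathbb{R}^3$. Put
$m(\xi)=4\pi^2\nu|\xi|^2+\kappa$ and $g=m|\widehat w|^2$. Then $\int g=E$ by
Plancherel's theorem, and polar coordinates give
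\[
J:=\int_{\mathbb{R}^3}\frac{d\xi}{m(\xi)^2}
 =\frac{1}{2\pi^2\sqrt{\nu^3\kappa}}\int_0^\infty\frac{r^2\,dr}{(1+r^2)^2}
 =\frac{1}{8\pi\sqrt{\nu^3\kappa}} .
\]
The transform of $|w|^2$ is bounded in modulus by $|\widehat w|*|\widehat w|$,
and $|\widehat w|=\sqrt{g/m}$. By the Cauchy--Schwarz inequality, pointwise in
$\xi$,
\[
\big(|\widehat w|*|\widehat w|\big)^2
 \le\Big(\frac1m*\frac1m\Big)\,(g*g)\le J\,(g*g).
\]
Integrating in $\xi$ gives $\int|w|^4\le JE^2$. Therefore
\[
|(w\cdot\nabla v,w)|^2\le\|\nabla v\|^2\int|w|^4
 \le 2\pi\sqrt{\nu^3\kappa}\;JE^2=\tfrac14E^2 .\qedhere
\]
\end{proof}

\section{Correction of model error}\label{sec:main}
Fix an interval $[t_n,t_{n+1}]$. The four assumptions are those of \cite{CFLS}.

\medskip\noindent
A1 (Observations). $I_H$ is an $L^2$-orthogonal projection, and
$\|\phi-I_H\phi\|\le C_1H\|\nabla\phi\|$ for all $\phi\in X$.

\medskip\noindent
A2 (Regularity). $v$ is a strong solution with
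$\nabla v\in L^\infty(0,\infty;L^2)$. We put
$G=\|\nabla v\|_{L^\infty(t_n,t_{n+1};L^2)}$.

\medskip\noindent
A3 (Omitted term). $\|R(w)-R(z)\|\le q_0\|w-z\|$ for all
$w,z\in(L^2(\Omega))^3$.

\medskip\noindent
A4 (Parameters). For some $\alpha\in(0,1)$,
\[
\chi-\omega q_0-\frac{2048}{19683}\nu^{-3}G^4\ge\frac12\alpha\chi>0,
\qquad \nu-2(C_1H)^2\chi>0 .
\]

\begin{remark}
By \eqref{delta}, the first condition in A4 says
$\delta\ge\frac{2048}{19683}\nu^{-3}G^4$. So A4 already gives $\delta>0$ unless
$v$ vanishes on the interval, and $\delta\ge1$ if $G^4\ge10\nu^3$. The second
condition forces $H\to0$ as $\chi\to\infty$. All rates in $\chi$ are understood
in that sense, as in \cite{CFLS}.
\end{remark}

\begin{theorem}\label{main}
Assume A1--A4 and $\delta>0$. Then, for $t_n\le t\le t_{n+1}$,
\begin{equation}\label{new}
\|e(t)\|^2\le\exp\{-\alpha\chi(t-t_n)\}\|e(t_n)\|^2
 +\frac1\delta\cdot\frac{\omega^2}{\alpha\chi}\Rbar^2 .
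\end{equation}
In particular, \eqref{original} holds if $\delta\ge1$, and so if
$\chi\ge2(1+\omega q_0)$. If $\chi\ge4\omega q_0$, the last term of \eqref{new}
is at most $4\omega^2\Rbar^2/(\alpha\chi^2)$.
\end{theorem}

\begin{proof}
Test the difference of \eqref{true} and \eqref{nudged} with $2e$. Since
$(u\cdot\nabla e,e)=0$, for almost every $t$,
\[
\frac{d}{dt}\|e\|^2=-2\nu\|\nabla e\|^2-2\chi\|I_He\|^2
 -2(e\cdot\nabla v,e)-2\omega(R(u),e).
\]
The last three terms satisfy
\begin{align*}
-2\chi\|I_He\|^2&\le\nu\|\nabla e\|^2-2\chi\|e\|^2,\\
-2(e\cdot\nabla v,e)&\le\nu\|\nabla e\|^2+\delta\|e\|^2,\\
-2\omega(R(u),e)&\le2\omega\Rbar\|e\|+2\omega q_0\|e\|^2 .
\end{align*}
The first line is $\|I_He\|^2=\|e\|^2-\|e-I_He\|^2$ with A1 and A4. The second
is Lemma~\ref{convection} with $\kappa=\delta$, since A4 gives
$G^4\le10\nu^3\delta$. The third is $\|R(u)\|\le\Rbar+q_0\|e\|$, which is
immediate if the minimum $\Rbar$ comes from $u$ and follows from A3 if it comes
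from $v$.

On adding, the gradients cancel. As $2\chi-2\omega q_0=\alpha\chi+2\delta$, we
are left with
\[
\frac{d}{dt}\|e\|^2+\alpha\chi\|e\|^2
 \le2\omega\Rbar\|e\|-\delta\|e\|^2\le\frac{\omega^2\Rbar^2}{\delta}.
\]
Multiplying by $\exp(\alpha\chi t)$ and integrating gives \eqref{new}. The
remaining claims follow from $\delta>\frac12\chi-\omega q_0$.
\end{proof}

\begin{remark}
The constant $10$ supplied by A4 is well below the $4\pi^2$ that
Lemma~\ref{convection} allows. This matters. With the convective estimate of
\cite{CFLS}, A4 may leave no damping beyond the rate $\alpha\chi$ to absorb the
model term. The differential inequality stated there, with right side
$\omega^2\Rbar^2/(\alpha\chi)$, is justified if $\frac12\alpha\chi$ in A4 is
raised to $\alpha\chi$. Our proof contains that case too. The choice
$\kappa=G^4/(4\pi^2\nu^3)$ replaces $\delta$ in the last display, and in
\eqref{new}, by $2\delta-\kappa$, which is then at least $\alpha\chi$. (If
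$G=0$ there is no convective term to estimate.)
\end{remark}

\section{A test with an exact solution}\label{sec:example}
This section is not needed for Theorem~\ref{main}. It shows that the rate is
optimal and that \eqref{original} needs a lower bound on $\delta$.

Let $\omega=1$. Take $\alpha$, $\chi$ and $0\le q<q_0$ with $\delta\ge0$ and
$\mu:=\chi-q\ge\frac12$. Fix a divergence-free
$\phi\in(C_c^\infty(\Omega))^3$ with $\|\phi\|=1$, and choose
$\varepsilon,\nu>0$ so small that
\[
q+2\varepsilon\|\phi\cdot\nabla\phi\|+\nu\|\Delta\phi\|\le q_0 .
\]
Let $s=s(w)$ be the point of $[0,\varepsilon]$ nearest to $(w,\phi)$, and define
\[
R(w)=-\Big(qs+\frac\varepsilon2\Big)\phi-s^2\,\phi\cdot\nabla\phi
     +\nu s\,\Delta\phi .
\]
Since $s$ is $1$-Lipschitz, A3 holds. Let $I_H$ project onto the span of $\phi$
and the piecewise constant fields on a mesh of convex cells of diameter at most
$H$. Poincar\'e's inequality on each cell gives A1. Take $H$ small enough for
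the second condition in A4.

Let $a'+\mu a=\varepsilon/2$ and $a(0)=\varepsilon$, that is,
\[
a(t)=\varepsilon\exp(-\mu t)+\frac{\varepsilon}{2\mu}\big(1-\exp(-\mu t)\big)
 \in\Big[\frac{\varepsilon}{2\mu},\varepsilon\Big].
\]
For $u=a\phi$ and $p=0$, the left side of \eqref{true} is
$(a'-qa-\varepsilon/2)\phi=-\chi u$. Set $f=-\chi u$. Since $I_Hu=u$, the pair
$v=0$, $\lambda=0$ solves \eqref{nudged}. Thus $G=0$, A1--A4 hold, and
\[
\|e(t)\|=a(t),\qquad \Rbar\le\|R(0)\|=\varepsilon/2 .
\]

\subsection{Case I: the rate is optimal}
Fix $q_0>0$ and take $q=0$, so that $\varepsilon$, $\nu$ and $R$ do not depend
on $\chi$. For all large $\chi$ and all $t\ge0$,
\[
\|e(t)\|\ge\frac{\varepsilon}{2\chi}\ge\frac{\Rbar}{\chi}.
\]
So the order $\chi^{-2}$ of the last term in \eqref{new} cannot be improved.

\subsection{Case II: a lower bound on $\delta$ is needed}
Fix $\alpha$ and $\delta\in[0,\frac14)$. For large $\chi$ put
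$q_0=(1-\frac\alpha2)\chi-\delta$ and $q=(1-\frac\alpha2)\chi-\frac14$, so that
$\alpha\chi=2\mu-\frac12$. With $t_0=0$ and $t_1=(\ln2)/\mu$, the left side of
\eqref{original} is
\[
a(t_1)^2=\frac{\varepsilon^2}{4}\Big(1+\frac1{2\mu}\Big)^2
 >\frac{\varepsilon^2}{4}\Big(1+\frac1\mu\Big).
\]
The right side is at most
\[
\frac{\varepsilon^2}{4}\Big(2^{1/(2\mu)}+\frac{1}{2\mu-\frac12}\Big)
 =\frac{\varepsilon^2}{4}\Big(1+\frac{1+\ln2}{2\mu}+\mathcal{O}(\mu^{-2})\Big).
\]
Since $\ln2<1$, \eqref{original} fails for all large $\chi$ in this family, in
which $q_0$ grows with $\chi$. Hence ``$\chi\gg1$'' must mean large compared
with $\omega q_0$ as well, as it does in Theorem~\ref{main}.

\section{Conclusion}
The model error estimate of \cite{CFLS} follows from one weighted
Cauchy--Schwarz estimate and one pass through the energy identity. Under A1--A4,
inequality \eqref{original} holds with its stated constants for
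$\chi\ge2(1+\omega q_0)$. For fixed $\omega q_0$ and bounded $\Rbar$, the model
error contributes $\mathcal{O}(\chi^{-1})$ to $\|e\|$, and this order is
attained. The finite element estimates of \cite{CFLS} are not considered here.

\end{document}
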